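# The Round Complexity of Overlapping Domain Decomposition for Least Squares and Strongly Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many communication rounds can be saved by letting blocks of variables overlap. The decomposition is arbitrary, and our lower bounds hold for all randomized algorithms with messages of bounded length. The results are worst-case, local computation is free, and the dimension $n$ tends to infinity with the overlap pattern, the condition number $\kappa$ and the number of rounds fixed. Let $\tau$ and $\tau^*$ be the integer and fractional transversal numbers of the complements of the blocks, and let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For least squares with distributed columns and messages of $n\ln n$ bits, the optimal relative residual after $R$ rounds tends to $2/(\rho^{(\tau-1)R}+\rho^{-(\tau-1)R})$. For composite problems with a known, smooth and strongly convex part and distributed nonsmooth terms, the governing factor is $\gamma=(1+\tau^*(\rho^{-2}-1))^{-1/2}$. A new overlapping scheme contracts by $\gamma$ every two rounds, and no algorithm has a better rate than $\gamma$ per round, even with exponentially long messages. Thus, if each processor stores at most a fraction $s$ of the variables, enough processors accelerate least squares by any prescribed factor. On general composite problems at high accuracy, overlap saves at most the fraction $s$ of the rounds.

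**Keywords** subspace correction · overlapping domain decomposition · distributed optimization · round complexity · transversal number

## 1 Introduction

The subject of this paper is the parallel solution of

$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+h(x),\tag{1}$$

with $f$ smooth and convex, and $h$ convex and separable over groups of variables. In a parallel subspace correction (PSC) method [17], each processor computes a correction on its own block of variables, and the corrections are then exchanged and combined.

Dong, Liu, Wen and Yuan [6] equipped this method with a line search and compared a non-overlapping version, PSCLN, with an overlapping version, PSCLO. Overlap helped on LASSO problems with specially scaled columns, but not in most other tests. They closed by asking for a more efficient general overlapping scheme. We construct two such schemes and prove that, in terms of rounds, one is optimal and the other is optimal within a factor of two.

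### 1.1 The Domain Decomposition Schemes

Write $x=(x_1,\dots,x_q)$ with *groups* $x_j\in\mathbb R^\nu$, so that $n=q\nu$. A *pattern* is a family of proper subsets $S_1,\dots,S_p$ of $[q]=\{1,\dots,q\}$, called *blocks*, whose union is $[q]$. Processor $i$ holds the groups in $S_i$, and $X_i$ is the subspace of vectors supported on them.

Let $\tau\ge2$ be the smallest size of a set of groups that lies in no single block. Then any

$$k:=\tau-1$$

groups lie in a common block. Next, let

$$\theta=\min_w\max_i\sum_{j\in S_i}w_j=\max_\pi\min_j\sum_{i:\,j\in S_i}\pi_i,\qquad \tau^*=\frac1{1-\theta}.\tag{2}$$

Here $w$ and $\pi$ range over probability vectors on $[q]$ and $[p]$, and the two expressions agree by the minimax theorem. The numbers $\tau$ and $\tau^*$ are the integer and fractional transversal numbers of the sets $[q]\setminus S_i$, and $1<\tau^*\le\tau$. Splitting a group changes neither number, so equal group sizes are only a convenience.

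Convergence rates of particular overlapping methods are available under stable decomposition conditions [13,14,17]. For graph-structured problems, the rate improves exponentially with the width of the overlap [16]. These analyses do not identify the best use of a given decomposition when the data have no geometric structure.

### 1.2 The Communication Model

An *$(R,B)$-protocol* runs for $R$ rounds. In each round, all processors simultaneously broadcast $B$ bits each. A message may be any measurable function of the sender's data, the public data, the earlier messages and shared random bits. The output $\hat x$ is computed from the messages, the public data and the random bits. A method that leaves its solution distributed needs one more round to publish it.

Arjevani and Shamir [1] proved lower bounds of order $\sqrt\kappa\log(1/\epsilon)$ on the number of rounds when the data are partitioned. Chen, Luo and Zhang [4] treated a partition of the variables. Both multi-round results restrict the iterates to certain linear spans. Lower bounds without a span assumption are known for matrix-vector oracles [12,15], but a processor that stores its data can do more than query such an oracle.

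Overlap adds a further difficulty, since the inputs of different processors are no longer independent. In the extreme case each processor sees everything except one group. This is the number-on-the-forehead model of communication complexity [3].

### 1.3 Our Contribution

Throughout, $0<K<L$, $\kappa=L/K$, and

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma^2=\frac{1-\theta}{\rho^{-2}-\theta}=\frac1{1+\tau^*(\rho^{-2}-1)}.\tag{3}$$

The following statements hold for every pattern, as $n\to\infty$ with the pattern, $K$, $L$ and $R$ fixed.

1. For least squares with distributed columns and messages of nearly linear length, one round is worth exactly $\tau-1$ Chebyshev steps (Theorem 1). A PSC method with unit step size attains the optimal error.
2. Suppose that $f$ is public, $K$-strongly convex and $L$-smooth, and that the terms of $h$ are distributed. Then the optimal error after $R$ rounds lies between $\gamma^{R+1}/8$ and $(1+\sqrt\kappa)\gamma^{\lfloor R/2\rfloor}$ (Theorem 2). For large $\kappa$, this is a speed-up between about $\tau^*/2$ and $\tau^*$ over the rate $\rho$.

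The ratio $\tau/\tau^*$ is unbounded, so overlap can be far more valuable for quadratic problems than for composite ones. To our knowledge, these are the first matching bounds of this kind for arbitrary overlapping decompositions.

Several ingredients come from earlier work. Algorithm 1 assigns each monomial to a processor that sees all its factors, as in Babai et al. [2], and it serves the same purpose as the matrix powers kernel [5]. Algorithm 2 is built on the Peaceman–Rachford map [7,9] and is motivated by the Robin transmission conditions of Lions [8]. Our communication lemmas adapt an idea of Viola and Wigderson [19], who spread the cost of one message over many values of an input that its sender cannot see. We extend it to products of orthogonal matrices and to simultaneous speakers. The extremal Chebyshev measure in Lemma 5 is classical [12].

### 1.4 Organization

Section 2 treats least squares, and Section 3 treats composite problems. Section 4 evaluates several decompositions, including those of [6]. Section 5 lists what remains open.

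## 2 The Least Squares Case

In this section $\varphi(x)=\frac12\|Ax-b\|^2$, where $A=[A_1,\dots,A_q]$ is split according to the groups.

**Assumption 1** *The matrix $A$ has at most $n$ rows, and the spectrum of $AA^{\mathrm T}$ lies in $[K,L]$. The unit vector $b$ and the numbers $K,L$ are public. Processor $i$ knows $A_j$ for $j\in S_i$.*

Let $\chi$ be the Chebyshev polynomial of degree $kR$ for the interval $[K,L]$, normalized by $\chi(0)=1$. Its maximum modulus on $[K,L]$ is

$$\eta=\frac2{\rho^{kR}+\rho^{-kR}}.$$

Its roots are real, so it factors as $\chi=\chi_1\cdots\chi_R$ with $\chi_t(\lambda)=1-\sum_{s=1}^kc_{t,s}\lambda^s$.

Put $G_j=A_jA_j^{\mathrm T}$, and let $E_j$ embed group $j$ into $\mathbb R^n$. Assign each word $(j_1,\dots,j_s)\in[q]^s$ with $1\le s\le k$ to one block containing all its letters. Let $\mathcal W_i$ be the set of words assigned to block $i$.

**Algorithm 1: Overlapping Chebyshev Subspace Correction**

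1. Set $x^0=0$ and $r^0=b$. For $t=1,\dots,R$, do steps 2 and 3.
2. Each processor $i$ computes the following vector of $X_i$, and broadcasts $d_i$ and $Ad_i$:
$$d_i=\sum_{(j_1,\dots,j_s)\in\mathcal W_i}c_{t,s}\,E_{j_s}A_{j_s}^{\mathrm T}G_{j_{s-1}}\cdots G_{j_1}r^{t-1}.$$
3. Set $x^t=x^{t-1}+\sum_id_i$ and $r^t=r^{t-1}-\sum_iAd_i$.

**Lemma 1** *Under Assumption 1, Algorithm 1 gives $\|Ax^R-b\|\le\eta$. If $B/n\to\infty$, it can be run as an $(R,B)$-protocol with residual at most $\eta+o(1)$.*

*Proof* Every word is used once and $\sum_jG_j=AA^{\mathrm T}$. Hence $r^t=\chi_t(AA^{\mathrm T})r^{t-1}$, and $b-Ax^R=\chi(AA^{\mathrm T})b$.

The transmitted vectors, and the linear maps that propagate errors in them, have norms bounded independently of $n$. A ball of fixed radius in $\mathbb R^{2n}$ has an $\varepsilon$-net whose points can be named with $O(n\log(1/\varepsilon))$ bits. Rounding to such a net, with $\varepsilon\to0$ slowly, proves the second claim. ∎

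For the lower bounds we need a measure of what the messages reveal. Let $Z$ be a finite family of random variables, each with a reference probability measure, and let $W$ be another random variable. The *defect* $\Delta(Z\mid W)$ is the expected relative entropy of the conditional law of $Z$ given $W$, taken with respect to the product of the reference measures. It is nonnegative, and the chain rule gives

$$\begin{aligned}\Delta(Z',Z''\mid W)&=\Delta(Z''\mid W)+\Delta(Z'\mid Z'',W),\\ \Delta(Z\mid W,W')&=\Delta(Z\mid W)+I(Z;W'\mid W).\end{aligned}\tag{4}$$

In particular, the defect of a family is at least the sum of the defects of disjoint subfamilies.

**Lemma 2** *(i) Appending $\beta$ bits to $W$ increases $\Delta(Z\mid W)$ by at most $\beta$.*

*(ii) Replace one member $Z'$ of $Z=(Z',Z'')$ by $m$ copies that are conditionally independent given $(Z'',W)$. Then each copy has the same joint law with $(Z'',W)$ as $Z'$ had, and the defect is multiplied by at most $m$.*

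*Proof* Part (i) follows from the second identity in (4). In part (ii), the new defect equals $\Delta(Z''\mid W)+m\Delta(Z'\mid Z'',W)$. ∎

Orthogonal matrices always carry the Haar reference measure and the Frobenius metric.

**Lemma 3** *There is an absolute constant $C_0$ with the following property. Let $U$ be a random element of $SO(D)^m$, $D\ge3$. Let $\psi$ be a $\lambda$-Lipschitz function that may depend on $W$, and let $\bar\psi$ be its Haar mean. Then*

$$\mathbb E\psi(U)\le\mathbb E\bar\psi+C_0\lambda\sqrt{\Delta(U\mid W)/D}.$$

*Proof* Under Haar measure, $\Pr(\psi\ge\bar\psi+t)\le\exp(-(D-2)t^2/(24\lambda^2))$ by [10, Theorem 5.17], and the same holds for $-\psi$. Hence the Haar mean of $e^{s(\psi-\bar\psi)}$ is at most $e^{Cs^2\lambda^2/D}$ for an absolute constant $C$. The variational formula for relative entropy, applied conditionally on $W$, gives

$$s\,\mathbb E(\psi(U)-\bar\psi)\le\Delta(U\mid W)+Cs^2\lambda^2/D.$$

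Optimize over $s>0$. ∎

The next lemma is the main step. Its messages may be much longer than the vector to be computed.

**Lemma 4** *Fix $T\ge2$. Let $U_1,\dots,U_T$ be independent Haar matrices in $SO(D)$, let $v_0$ be a fixed unit vector, and put $v_t=U_tv_{t-1}$. For each $t$, let $M_t\in\{0,1\}^\beta$ be a function of $(U_s)_{s\ne t}$ and $M_1,\dots,M_{t-1}$. Let $y$ be a function of $M_1,\dots,M_T$ with $\|y\|\le1$. If $\beta=o(D^{T/(T-1)})$ as $D\to\infty$, then $\mathbb E\langle y,v_T\rangle\le o(1)$, uniformly over these functions.*

*Proof* Take $m=\lceil\beta^{1/T}\rceil$, so that $m^{T-1}=o(D)$ and $\beta/m=o(D)$.

*Step 1: copying the inputs.* We build stages $t=0,\dots,T-1$. Stage $t$ consists of copies $U_s^1,\dots,U_s^m$ for $s\le t$, single matrices $U_{t+1},\dots,U_T$, and a record $W_t$. We maintain the following property: for every $a\in[m]^t$, the tuple

$$(U_1^{a_1},\dots,U_t^{a_t},U_{t+1},\dots,U_T)$$

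has the product Haar law, and its first $t$ messages can be read from $W_t$.

Stage $0$ is the original input with an empty record. To pass from stage $t-1$ to stage $t$, copy $U_t$ as in Lemma 2(ii). This preserves the joint law of each tuple and the record, so the recorded messages remain correct almost surely. The $t$-th message does not depend on $a_t$. We therefore append only $m^{t-1}$ messages. By Lemma 2, the defect $\Delta_t$ of all the matrices given $W_t$ satisfies $\Delta_t\le m\Delta_{t-1}+m^{t-1}\beta$. Thus

$$\Delta_t/m^t\le T\beta/m.\tag{5}$$

*Step 2: the vectors reached are nearly orthonormal.* Let $V_t$ be the $D\times m^t$ matrix with columns $U_t^{a_t}\cdots U_1^{a_1}v_0$. Write $\delta(V)$ for the Frobenius distance from $V$ to the matrices with orthonormal columns, and let $Q_t$ be a measurably chosen nearest such matrix to $V_t$. Then

$$\delta(V_t)\le\sqrt m\,\delta(V_{t-1})+\psi(U_t^1,\dots,U_t^m),$$

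where $\psi(U^1,\dots,U^m)=\delta([U^1Q_{t-1},\dots,U^mQ_{t-1}])$ is $1$-Lipschitz.

The singular value decomposition shows that $\delta(V)\le\|V^{\mathrm T}V-I\|_F$. If $U^1,\dots,U^m$ are independent Haar matrices and $V=[U^1Q_{t-1},\dots,U^mQ_{t-1}]$, every entry of $V^{\mathrm T}V-I$ has second moment $0$ or $1/D$. Hence $\bar\psi\le m^t/\sqrt D$.

Apply Lemma 3 conditionally on $W_t$ and the copies of $U_1,\dots,U_{t-1}$. By (4), the relevant defect is at most $\Delta_t$. For $\varepsilon_t=m^{-t/2}\mathbb E\delta(V_t)$ we obtain

$$\varepsilon_t\le\varepsilon_{t-1}+\sqrt{m^t/D}+C_0\sqrt{T\beta/(mD)}.$$

Since $\varepsilon_0=0$, it follows that $\varepsilon_{T-1}=o(1)$.

*Step 3: the last matrix.* Consider stage $T-1$, which has $N=m^{T-1}$ tuples. Let $Y$ be the matrix whose columns are their outputs $y$. Since $M_T$ does not use $U_T$, the matrix $Y$ is determined by $W_{T-1}$ and the copies. Each tuple has the original law, so

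$$N\,\mathbb E\langle y,v_T\rangle=\mathbb E\operatorname{tr}(Y^{\mathrm T}U_TV_{T-1})\le\mathbb E\operatorname{tr}(Y^{\mathrm T}U_TQ_{T-1})+N\varepsilon_{T-1}.$$

The function $U\mapsto\operatorname{tr}(Y^{\mathrm T}UQ_{T-1})$ is $\sqrt N$-Lipschitz and has Haar mean zero. Lemma 3 and (5) now give

$$\mathbb E\langle y,v_T\rangle\le C_0\sqrt{T\beta/(mD)}+\varepsilon_{T-1}=o(1).\qquad∎$$

**Lemma 5** *Let $T=kR+1$. There are a lower bidiagonal $T\times T$ matrix $F$, with the spectrum of $FF^{\mathrm T}$ in $[K,L]$, and a number $c_F$ with $|c_F|\le\sqrt L$, such that*

$$\|F\xi-e_1\|\ge\eta-c_F\,\xi_T\quad\text{for all }\xi\in\mathbb R^T.$$

*Proof* Let $\lambda_1<\dots<\lambda_T$ be the points of $[K,L]$ where $\chi=\pm\eta$, and let $\ell_t$ be their Lagrange polynomials. Both $\chi(\lambda_t)$ and $\ell_t(0)$ alternate in sign, and $\sum_t\ell_t(0)\chi(\lambda_t)=1$. Hence the positive weights $\omega_t=\eta|\ell_t(0)|$ sum to one. For any polynomial $\zeta$ of degree less than $T$ with $\zeta(0)=1$,

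$$\eta=\eta\sum_t\ell_t(0)\zeta(\lambda_t)\le\Big(\sum_t\omega_t\zeta(\lambda_t)^2\Big)^{1/2}.$$

Apply the Lanczos process to $\operatorname{diag}(\lambda_t)$ with starting vector $(\sqrt{\omega_t})_t$. It produces an unreduced tridiagonal matrix $J$ with $\|\zeta(J)e_1\|\ge\eta$ for all such $\zeta$.

Let $J=FF^{\mathrm T}$ be the Cholesky factorization. The first $T-1$ columns of $F$ span the same space as $Je_1,\dots,J^{T-1}e_1$, so $e_1$ has distance at least $\eta$ from that space. Choose a unit normal $u$ to it with $u_1\ge\eta$. Then $\|F\xi-e_1\|\ge u^{\mathrm T}(e_1-F\xi)\ge\eta-(u^{\mathrm T}Fe_T)\xi_T$. ∎

**Theorem 1** *Fix a pattern, $0<K<L$ and $R\ge1$. Suppose that $B/n\to\infty$ and $B=o(n^{1+1/((\tau-1)R)})$. Then*

$$\lim_{n\to\infty}\ \inf_{(R,B)\text{-protocols}}\ \sup_{A,b}\ \mathbb E\|A\hat x-b\|=\frac2{\rho^{(\tau-1)R}+\rho^{-(\tau-1)R}},$$

*where the supremum is over the instances satisfying Assumption 1.*

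*Proof* Lemma 1 gives the upper bound. For the lower bound we use a random instance, so we may fix the random bits of the protocol.

Let $T=kR+1$ and $D=\lfloor\nu/T\rfloor$, and take $U_t,v_t$ as in Lemma 4. Define a matrix $\tilde A$ with $D\times D$ blocks, whose nonzero blocks are

$$\tilde A_{t,t}=F_{t,t}I,\quad \tilde A_{t+1,t}=F_{t+1,t}U_t\quad(t<T),\qquad \tilde A_{T,T}=F_{T,T}U_T^{\mathrm T}.$$

Its $t$-th block column depends only on $U_t$. With $O_t=U_t\cdots U_1$ and $O_0=I$,

$$\tilde A=\operatorname{diag}(O_0,\dots,O_{T-1})\,(F\otimes I)\,\operatorname{diag}(O_0,\dots,O_{T-2},O_T)^{\mathrm T}.\tag{6}$$

Number the groups so that no block contains $\{1,\dots,\tau\}$. Place block column $t$ in the group $g(t)\in\{1,\dots,\tau\}$ with $g(t)\equiv t\pmod\tau$, and call its variables $x_{[t]}$. Complete $\tilde A$ to an $n\times n$ matrix $A$ by a direct summand $\sqrt L\,I$, and put $b=(v_0,0,\dots,0)$. By (6), Assumption 1 holds.

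We now arrange the messages as Lemma 4 requires. To round $l$ associate the $\tau$ consecutive indices $(l-1)k+1,\dots,lk+1$. For each processor $i$, one of these indices $t$ has $g(t)\notin S_i$. Put the round-$l$ message of processor $i$ into $M_t$.

Each $M_t$ then has at most $2pB$ bits, all sent by processors that do not see $U_t$. The rounds before $l$ are contained in $M_1,\dots,M_{(l-1)k+1}$, and $(l-1)k+1\le t$. Computing the parts of $M_t$ in the order of their rounds shows that $M_t$ is a function of $(U_s)_{s\ne t}$ and $M_1,\dots,M_{t-1}$. Moreover, $2pB=o(D^{T/(T-1)})$.

We may assume $\|\hat x\|\le2/\sqrt K$, since a longer output has a larger residual than $0$. Put $\xi_t=\langle v_{t-1},\hat x_{[t]}\rangle$ for $t<T$ and $\xi_T=\langle v_T,\hat x_{[T]}\rangle$. The component of block row $t$ of $A\hat x-b$ along $v_{t-1}$ is $(F\xi-e_1)_t$. By Lemma 5,

$$\mathbb E\|A\hat x-b\|\ge\eta-c_F\,\mathbb E\langle v_T,\hat x_{[T]}\rangle.$$

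Lemma 4 with $y=c_F\hat x_{[T]}/(2\sqrt\kappa)$ shows that the right side is at least $\eta-o(1)$. ∎

*Remark 1* The lower bound extends to the LASSO objective $\varphi(x)=\frac12\|Ax-\alpha b\|^2+\mu\|x\|_1$ for any fixed $\mu$. On the instances above, $0\le\min\varphi\le\mu\alpha\sqrt{n/K}$ and $\varphi(0)=\alpha^2/2$. For sufficiently large $\alpha$, the expected ratio of the final to the initial optimality gap is therefore at least $\eta^2-o(1)$.

## 3 The General Composite Case

We now consider (1) under the following assumption.

**Assumption 2** *The function $f$ is $K$-strongly convex with an $L$-Lipschitz gradient, and $f,K,L$ are public. We have $h(x)=\sum_jh_j(x_j)$ with each $h_j$ closed, proper and convex. Processor $i$ knows $h_j$ for $j\in S_i$. The minimizer satisfies $\|x^*\|\le1$.*

Put $\sigma=\sqrt{KL}$ and $\mathcal R_g=2\operatorname{prox}_{g/\sigma}-I$. The map $\mathcal R_f$ is $\rho$-Lipschitz [7], while $\mathcal R_h$ is nonexpansive and acts group by group. Thus the Peaceman–Rachford map $\Phi=\mathcal R_h\circ\mathcal R_f$ is a $\rho$-contraction. Its fixed point is $z^*=x^*+\nabla f(x^*)/\sigma$, and $x^*=\operatorname{prox}_{f/\sigma}(z^*)$. Any holder of group $j$ can compute group $j$ of $\Phi(z)$. Iterating $\Phi$ therefore gives the rate $\rho$ per round without using overlap.

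Let $\pi$ be optimal in (2), and put $\theta_j=\sum_{i:j\in S_i}\pi_i\ge\theta$. Let $\Theta_i$ be the diagonal matrix equal to $\theta/\theta_j$ on each group $j\in S_i$ and to zero elsewhere. Then

$$0\preceq\Theta_i\preceq I,\qquad\sum_i\pi_i\Theta_i=\theta I.\tag{7}$$

**Algorithm 2: Overlapping Peaceman–Rachford Subspace Correction**

1. Set $z^0=\nabla f(0)/\sigma$. For $t=0,1,\dots$, do steps 2 and 3.
2. Each processor $i$ finds and broadcasts the solution $d_i\in X_i$ of
$$d_i=\Theta_i\big(\Phi(z^t+d_i)-z^t\big).$$
3. For each $j$, one holder of group $j$ computes and broadcasts group $j$ of
$$z^{t+1}=\frac1{\rho^{-2}-\theta}\sum_i\pi_i(\rho^{-2}I-\Theta_i)\,\Phi(z^t+d_i).$$
4. The approximation after $t$ iterations is $x^t=\operatorname{prox}_{f/\sigma}(z^t)$.

Step 2 asks for the fixed point of a contraction that involves only $f$ and the functions $h_j$ with $j\in S_i$. Each iteration takes two rounds.

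**Lemma 6** *Under Assumption 2, Algorithm 2 gives $\|x^t-x^*\|\le(1+\sqrt\kappa)\gamma^t$.*

*Proof* Put $e=z^t-z^*$ and $e_i=\Phi(z^t+d_i)-z^*$. Step 2 says that $z^t+d_i-z^*=(I-\Theta_i)e+\Theta_ie_i$. The contraction property and convexity of the square in each coordinate yield

$$\rho^{-2}\|e_i\|^2\le\|z^t+d_i-z^*\|^2\le e^{\mathrm T}(I-\Theta_i)e+e_i^{\mathrm T}\Theta_ie_i.$$

By (7), step 3 takes a convex combination in each coordinate. Consequently,

$$(\rho^{-2}-\theta)\|z^{t+1}-z^*\|^2\le\sum_i\pi_i\,e_i^{\mathrm T}(\rho^{-2}I-\Theta_i)e_i\le(1-\theta)\|e\|^2.$$

This is $\|z^{t+1}-z^*\|\le\gamma\|z^t-z^*\|$. Finally, $\|z^0-z^*\|\le(1+L/\sigma)\|x^*\|$, and the proximal map is nonexpansive. ∎

The lower bound uses a pointer problem in which every processor misses a part of every step. A *node of depth $l$* is a sequence $(y_1,\dots,y_l)$ with entries in $[N]^p$. For $l\le T$ and $i\le p$, let the *table* $Y_{l,i}$ be a uniformly random map from the nodes of depth $l-1$ to $[N]$. All tables are independent. Write $Y_l=(Y_{l,1},\dots,Y_{l,p})$. The *true path* starts at the empty node $P_0$ and continues by $P_l=(P_{l-1},Y_l(P_{l-1}))$.

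**Lemma 7** *There is a constant $C_1=C_1(p,R)$ with the following property. Let $B\ge2$, $N\ge B^{C_1}$ and $T>R$. Suppose that processor $i$ sees all tables except $Y_{1,i},\dots,Y_{T,i}$. Then an $(R,B)$-protocol outputs $P_{R+1}$ with probability at most $1/2$.*

*Proof* Fix the random bits. Put $\varepsilon=1/(4R+4)$, and define

$$m_{R+1}=1,\qquad m_l=pRB\varepsilon^{-2}m_{l+1}^p\quad(l=R,\dots,1).$$

Choose $C_1$ so that $N\ge pm_1^2/\varepsilon$. All reference measures in this proof are uniform.

*Step 1: copying the inputs.* Stage $l$, for $0\le l\le R$, has $m_s$ copies of each table of level $s\le l$, one copy of each deeper table, and a record $W_l$. A *history* selects one copy of each table of level at most $l$. There are $H_l=\prod_{s\le l}m_s^p$ histories. We maintain that each history, together with the deeper tables, is a uniformly distributed input whose first $l$ rounds are recorded in $W_l$.

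To reach stage $l$, apply Lemma 2(ii) to $Y_{l,1},\dots,Y_{l,p}$ in turn. Only then append the round-$l$ messages of all histories. The message of processor $i$ does not depend on which copy of $Y_{l,i}$ is selected, so $pH_l/m_l$ messages suffice. The defects therefore satisfy $\Delta_l\le m_l^p\Delta_{l-1}+pBH_l/m_l$. Hence $\Delta_l/H_l\le pB\sum_{s\le l}1/m_s$, and the choice of $m_l$ gives

$$m_{l+1}^p\Delta_l\le\varepsilon^2H_l\qquad(0\le l\le R).\tag{8}$$

*Step 2: most histories reach distinct nodes.* Let $\mathcal N_l$ be the set of nodes of depth $l$ reached by the histories. Condition on $W_{l-1}$ and the copies of levels less than $l$, which determine $\mathcal N_{l-1}$. For $v\in\mathcal N_{l-1}$, let $\Delta_v$ be the conditional relative entropy of the values at $v$ of all copies of level $l$. Before the round-$l$ messages are appended, the total defect is at most $m_l^p\Delta_{l-1}$. By (4) and (8),

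$$\mathbb E\sum_{v\in\mathcal N_{l-1}}\Delta_v\le\varepsilon^2H_{l-1}.$$

Call $v$ *bad* if two copies of the same table agree at $v$. Under the reference law this has probability at most $pm_l^2/N\le\varepsilon$. By Pinsker's inequality, its conditional probability is at most $\varepsilon+\sqrt{\Delta_v}$. By the Cauchy–Schwarz inequality, the expected number of bad nodes is at most $2\varepsilon H_{l-1}$.

Every other node of $\mathcal N_{l-1}$ has $m_l^p$ distinct children in $\mathcal N_l$. Induction gives $\mathbb E|\mathcal N_R|\ge(1-2R\varepsilon)H_R$.

*Step 3: the output.* Condition on $W_R$ and all copies of levels at most $R$. This determines $\mathcal N_R$ and the output of every history. For each $v\in\mathcal N_R$, select the first history that reaches $v$. A correct output for it must name $Y_{R+1,1}(v)$, an event of reference probability $1/N\le\varepsilon$.

Since $\Delta_R\le\varepsilon^2H_R$, the argument of Step 2 shows that at most $2\varepsilon H_R$ selected histories are correct on average. The unselected histories number at most $2R\varepsilon H_R$ on average. Every history has the original input law, so the success probability is at most $2(R+1)\varepsilon=1/2$. ∎

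We next encode the true path as the minimizer of a convex problem. Convexity forces the signal to decay along the path. The rate of decay that we obtain is exactly the factor $\gamma$ of Lemma 6.

**Lemma 8** *Fix the pattern, $K$, $L$ and $R$, and choose $T$ with $\gamma^{2T}\le\frac12\gamma^{2R+2}$. There is a constant $C_2$ such that the following holds whenever $N\ge2$ and $\nu\ge C_2\ln N$. There exist a function $f$ and unit vectors $x^P$, indexed by the nodes $P$ of depth $T$, that do not depend on the tables. For every choice of tables there exist finite polyhedral convex functions $h_j$ such that:*

*(i) $f$ and $h$ satisfy Assumption 2, and $x^*=x^P$ for the true path $P$;*

*(ii) if $j\in S_i$, then $h_j$ does not depend on $Y_{1,i},\dots,Y_{T,i}$;*

*(iii) $\|x^P-x^Q\|\ge\gamma^{R+1}/2$ whenever $P$ and $Q$ differ within their first $R+1$ entries.*

*Proof* Put $\Gamma_l=\sum_{s=l+1}^T\gamma^{2s}$. By (3),

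$$\Gamma_l<\frac{\gamma^{2l+2}}{1-\gamma^2}=\frac{(1-\theta)\gamma^{2l}}{\rho^{-2}-1}.$$

The inequality is strict, so there is $\delta\in(0,1/6]$, independent of $N$, with

$$(1+\delta)\Gamma_l\le\rho^2(1-3\delta)\big((1-\theta)\gamma^{2l}+\Gamma_l\big)\qquad(1\le l\le T).\tag{9}$$

Choose unit vectors $u_v,u'_v\in\mathbb R^D$, indexed by the nodes of depth at most $T$, such that

$$|\langle u_v,u_{\tilde v}\rangle|\le\delta\le\langle u'_v,u'_{\tilde v}\rangle\le3\delta\qquad(v\ne\tilde v).\tag{10}$$

This is possible with $D=O(\delta^{-2}pT\ln N)$. Indeed, by Hoeffding's inequality, normalized random sign vectors in the first $D-1$ coordinates can serve as the $u_v$. Then set $u'_v=\sqrt{1-2\delta}\,u_v+\sqrt{2\delta}\,e_D$.

*The candidate minimizers.* Take $C_2$ large enough that $\nu\ge2TD$. In group $j$, reserve variables $a_{l,j},c_{l,j}\in\mathbb R^D$ for $l=1,\dots,T$. The vectors defined below vanish on all other coordinates.

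Let $w$ be optimal in (2), and put $\alpha_{l,j}=\gamma^l\sqrt{w_j/(2\Gamma_0)}$. For $y\in[N]^p$, let $y^{(j)}$ be obtained by replacing the $i$-th entry with $1$ whenever $j\in S_i$. For $P=(y_1,\dots,y_T)$ with prefixes $P_l$, define

$$a^P_{l,j}=\alpha_{l,j}\,u_{P_{l-1}},\qquad c^P_{l,j}=\alpha_{l,j}\,u'_{(P_{l-1},\,y_l^{(j)})},$$

$$x^P=(a^P,c^P),\qquad g^P=\sigma(-a^P,c^P).$$

Then $\|a^P\|^2=\|c^P\|^2=1/2$.

Suppose that $P$ and $Q$ first differ at level $l$, say in the $i$-th entry of $y_l$. At that level, the nodes indexing $c^P_{l,j}$ and $c^Q_{l,j}$ differ for every $j\notin S_i$. These groups have total $w$-weight at least $1-\theta$. At later levels all indexing nodes differ. By (10),

$$\begin{aligned}\mathsf a&:=\|a^P-a^Q\|^2\le(1+\delta)\,\Gamma_l/\Gamma_0,\\ \mathsf c&:=\|c^P-c^Q\|^2\ge(1-3\delta)\big((1-\theta)\gamma^{2l}+\Gamma_l\big)/\Gamma_0.\end{aligned}$$

Thus (9) gives $\mathsf a\le\rho^2\mathsf c$. If $l\le R+1$, then also $\mathsf c\ge\Gamma_{R+1}/(2\Gamma_0)\ge\gamma^{2R+2}/4$, which proves (iii).

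*The smooth part.* We use the interpolation theorem of Taylor, Hendrickx and Glineur [18]. Given finitely many triples $(x^P,g^P,f^P)$, there is a $K$-strongly convex function with $L$-Lipschitz gradient, with value $f^P$ and gradient $g^P$ at each $x^P$, if and only if for all $P,Q$,

$$f^P-f^Q-\langle g^Q,x^P-x^Q\rangle\ge\frac{\|g^P-g^Q\|^2+KL\|x^P-x^Q\|^2-2K\langle g^P-g^Q,x^P-x^Q\rangle}{2(L-K)}.$$

Take every $f^P=0$. Since $\|a^P\|$ and $\|c^P\|$ do not depend on $P$, the left side equals $\sigma(\mathsf c-\mathsf a)/2$. The right side equals $\big(L(\mathsf a+\mathsf c)-\sigma(\mathsf c-\mathsf a)\big)/(\kappa-1)$. As $L=\sigma\sqrt\kappa$, the condition becomes

$$(\kappa+1)(\mathsf c-\mathsf a)\ge2\sqrt\kappa\,(\mathsf a+\mathsf c).$$

This is equivalent to $\mathsf a\le\rho^2\mathsf c$. Hence a single function $f$ satisfies $\nabla f(x^P)=g^P$ for all $P$.

*The nonsmooth part.* Define

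$$h_j(x_j)=\sigma\sum_{l=1}^T\alpha_{l,j}\max_v\Big(\langle u_v,a_{l,j}\rangle-\big\langle u'_{(v,\,Y_l(v)^{(j)})},c_{l,j}\big\rangle\Big),$$

where $v$ runs over the nodes of depth $l-1$. The definition of $y^{(j)}$ gives (ii).

Let $P$ be the true path, and evaluate at $x^P$. The term with $v=P_{l-1}$ is zero, and all other terms are nonpositive by (10). The gradient of this maximal term is a subgradient of the maximum, so $\sigma(a^P,-c^P)=-g^P$ belongs to $\partial h(x^P)$. Therefore $0\in\nabla f(x^P)+\partial h(x^P)$, which proves (i). ∎

**Theorem 2** *Fix a pattern, $0<K<L$ and $R\ge1$, and let $\gamma$ be given by (3).*

*(i) If $B/n\to\infty$, there is an $(R,B)$-protocol such that, on all instances satisfying Assumption 2,*

$$\|\hat x-x^*\|\le(1+\sqrt\kappa)\min\{\gamma^{\lfloor R/2\rfloor},\rho^R\}+o(1).$$

*(ii) There is $c>0$, depending only on the pattern, $\kappa$ and $R$, such that the following holds for all large $n$ and all $B\le2^{cn}$. Every $(R,B)$-protocol has an instance satisfying Assumption 2, with $h$ finite and polyhedral, on which*

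$$\mathbb E\|\hat x-x^*\|\ge\gamma^{R+1}/8.$$

*Proof* For (i), use either Algorithm 2 or the plain iteration of $\Phi$, and transmit the increments $d_i$ and $z^{t+1}-z^t$. Their norms and the Lipschitz constants of all steps are bounded independently of $n$. They can therefore be rounded as in Lemma 1.

For (ii), we may assume $B\ge2$ and take $N=\lceil B^{C_1}\rceil$. If $c$ is small and $n$ is large, then $\nu\ge C_2\ln N$, so Lemma 8 applies. By Lemma 8(ii), the processors of Lemma 7 can run the given protocol on the resulting instance.

Decode its output by finding a nearest point $x^Q$ to $\hat x$ and returning $Q_{R+1}$. By Lemma 8(iii), this answer is correct whenever $\|\hat x-x^*\|<\gamma^{R+1}/4$. By Lemma 7, that event has probability at most $1/2$. The error averaged over the tables is thus at least $\gamma^{R+1}/8$, and some choice of tables attains this bound. ∎

*Remark 2* The appearance of $\tau^*$ in place of $\tau$ is caused by nonlinearity, rather than by the different placement of the data. Suppose that $f$ and all $h_j$ in Assumption 2 are quadratic. Then $\Phi$ is a sum of $q$ affine maps, the $j$-th of which is known to the holders of group $j$. Expanding $\Phi^k$ into words, as in Algorithm 1, gives the rate $\rho^{\tau-1}$ per round.

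## 4 Comparisons of Decomposition Schemes

For either problem class, let $R(\epsilon)$ be the least number of rounds that achieves worst-case expected error at most $\epsilon$ for all large $n$, with $B=\lceil n\ln n\rceil$. Put

$$R_0=\frac{\ln(1/\epsilon)}{\ln(1/\rho)}.$$

To leading order, this is the number of rounds used without overlap by the Chebyshev method and by the Peaceman–Rachford method. Accelerated gradient methods need the same order, $\sqrt\kappa\log(1/\epsilon)$ [11].

**Proposition 1** *Fix the pattern, $K$ and $L$, and let $\epsilon\to0$. Suppose that each block contains at most a fraction $s<1$ of the variables.*

*(i) Under Assumption 1, $R(\epsilon)=(1+o(1))R_0/(\tau-1)$, and $\tau-1\le\ln p/\ln(1/s)$. Conversely, if $1/s$ is an integer, every value $k$ of $\tau-1$ is attained by such a pattern with $p\le(e/s)^k$.*

*(ii) Under Assumption 2,*

$$(1-o(1))\frac{\ln(1/\epsilon)}{\ln(1/\gamma)}\le R(\epsilon)\le(2+o(1))\frac{\ln(1/\epsilon)}{\ln(1/\gamma)}.$$

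*Moreover, whatever the number of processors,*

$$(1-s-o(1))R_0\le R(\epsilon)\le(1+o(1))R_0.$$

*Proof* The formula in (i) follows from Theorem 1. Each of the $q^k$ words of length $k$ lies in a block, so $q^k\le p(sq)^k$. For the converse, take $q=k/s$ and use all $k$-subsets as blocks. Their number is $\binom qk\le(e/s)^k$.

Theorem 2 gives the first display in (ii) and the last upper bound. Uniform weights $w$ in (2) show that $\tau^*\le1/(1-s)$. Bernoulli's inequality gives $\gamma^{-2}\le\rho^{-2\tau^*}$. Hence $\ln(1/\gamma)\le\ln(1/\rho)/(1-s)$. ∎

As $\kappa\to\infty$, the ratio $\ln(1/\gamma)/\ln(1/\rho)$ tends to $\tau^*$. Table 1 lists the two parameters for some patterns.

**Table 1** Speed-up over $R_0$ rounds as $\epsilon\to0$

| Pattern | Least squares: exactly $\tau-1$ | Composite: at most $\tau^*$ |
|---|---|---|
| $p$ disjoint blocks (PSCLN) | $1$ | $p/(p-1)$ |
| Chain of $p$ blocks with unshared centres (PSCLO) | $1$ | $p/(p-1)$ |
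| Lines of a projective plane of order $r$ | $2$ | $(r^2+r+1)/r^2$ |
| All $k$-subsets of $q$ groups | $k$ | $q/(q-k)$ |
| Complements of single groups | $q-1$ | $q$ |

In the first two rows, every block has a group that belongs to no other block. Two such groups give $\tau=2$, and weighting one from each block equally gives $\theta=1/p$. In the other rows, uniform $w$ and $\pi$ are optimal in (2).

The overlap used by PSCLO therefore changes neither parameter. This is consistent with the observation in [6] that its benefit depends on special data. In contrast, a projective plane halves the rounds for least squares while each processor stores about $n/\sqrt p$ columns.

## 5 Conclusion

In the worst case and in high dimension, the value of overlap is governed by two covering numbers. Distributed least squares is accelerated by exactly $\tau-1$. For strongly convex composite problems with a public smooth part, $\tau^*$ determines the number of rounds at high accuracy within a factor of two. Explicit subspace correction schemes achieve both results.

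Three questions remain open. The first is the exact constant in Theorem 2. The second is whether the lower bounds hold in moderate dimension, since our proofs need $n$ to be at least exponential in $R$. The third concerns the LASSO with distributed columns. Remark 1 limits its speed-up to $\tau-1$, but we do not know whether this is attainable. Algorithm 2 needs $f$ to be public, and the hard regularizers of Lemma 8 are separable over groups rather than over coordinates.
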